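# Functional principal component estimation beyond the root-$N$ rate for non-Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust versions of functional principal component analysis (FPCA), such as the one built on Kendall's $\tau$ function, aim to keep the root-$N$ rate when the data are not Gaussian. We determine the best possible rate. The score of the target eigenfunction is assumed independent of the rest of the curve. It may be skewed and need not have any moment. For every $s$-concave score density with $s>-1$ and every regularly decaying spectrum, we find the minimax rate up to constants. It is faster than root-$N$ exactly when the score has infinite variance or infinite Fisher information, and it can depend on the spectrum. For an exponential score and eigenvalues of order $k^{-2a}$, it is $N^{-3a/(4a+1)}$. A rank-based convex correction of the Kendall estimator attains the rate. A version with no tuning parameter attains it up to a logarithmic factor.

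## 1 Introduction

Samples of curves arise in many sciences, and their statistical analysis is described in the monographs of Ramsay and Silverman (2005) and Hsing and Eubank (2015). FPCA is usually the first step of such an analysis.

The accuracy of FPCA has been studied at length. With $N$ fully observed curves, a fixed eigenfunction of the sample covariance converges at the rate $N^{-1/2}$ (Dauxois et al., 1982). Hall et al. (2006) treated discretely observed curves. Yan and Yao (2026) obtained minimax rates from sparse to dense designs and for diverging indices. For a fixed index, the best rate in this theory is $N^{-1/2}$.

Curves met in practice are often skewed and contain extreme values. Gervini (2008) and Bali et al. (2011) proposed robust eigenfunction estimators. Motivated by physical activity records, Zhong et al. (2021) asked for FPCA estimators that adapt to such features, and proposed a root-$N$ estimator based on a Kendall's $\tau$ function. Related methods appear in Zhong et al. (2022), Wang et al. (2023) and Shao and Yao (2023). These works protect FPCA against non-Gaussianity. They leave open how accurately an eigenfunction can be estimated under a given non-Gaussian law, and whether one estimator can reach that accuracy without knowing the law.

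In finite dimensions, non-Gaussianity is known to help. Chen and Bickel (2006) achieved root-$N$ efficiency in independent component analysis. Densities with sharp edges permit faster rates (Ibragimov and Has'minskii, 1981); Bi et al. (2026) use this in a planar example with uniform sources. For a location parameter, Kao et al. (2024), Compton and Valiant (2025) and Wang and Gao (2026) adapt to unknown symmetric densities. The last two papers compare their estimators with Le Cam's two-point bound. Compton and Schramm (2026) study adaptive linear regression. None of these results covers a direction in a function space, where infinitely many coordinates must be estimated and the error in each one obscures the edge that is needed to estimate the others.

In this paper we solve that problem for an eigenfunction whose score is independent of the rest of the curve. Let $\lambda_k$ be the covariance eigenvalues of the rest. Let $V_N$ be a trimmed variance of the score, and $J(p)$ its Fisher information trimmed at quantile level $p$. The optimal squared error is

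$$
R_N=\frac1{NV_N}\sum_{k\ge L_N}\lambda_k,\qquad\text{where $L_N$ solves}\quad \lambda_L^2\,J(L/N)\approx V_N .
$$

The upper bound allows arbitrary dependence among the remaining scores. The lower bound holds for each law whose remaining scores are independent and smooth, even if that law is known up to a rotation. To our knowledge, these are the first minimax rates faster than root-$N$ for an eigenfunction of an infinite-dimensional process.

Section 2 presents the estimator and the theorems. Section 3 evaluates the rate for common distributions, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Kendall FPCA with an independent score

Let $X$ be a random element of $L^2(\mathcal T)$ and $\tilde X$ an independent copy. Kendall's $\tau$ function is the kernel of the operator

$$
K=E\left[\frac{(X-\tilde X)\otimes(X-\tilde X)}{\|X-\tilde X\|^2}\right],
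$$

with $0/0=0$. Lemma 1 of Zhong et al. (2021) states that $K$ and the covariance have the same eigenfunctions. Some condition is needed for this. If $X$ is uniform on $\{0,2e_1,e_2\}$ for orthonormal $e_1,e_2$, then $2e_1-e_2$ is an eigenfunction of $K$ but not of the covariance. We work with the model

$$
X=\mu+\xi\phi+W,\qquad \|\phi\|=1,\quad \langle W,\phi\rangle=0,\quad \xi\text{ independent of }W. \tag{1}
$$

Here $EW=0$, and $W$ has covariance $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. In a Karhunen–Loève expansion with independent scores, every component can play the role of $\xi\phi$.

**Lemma 1.** *Under (1), $\phi$ is an eigenfunction of $K$. If $E\xi^2<\infty$, it is also an eigenfunction of the covariance of $X$.*

Let $f$, $F$ and $Q$ be the density, distribution function and quantile function of $\xi$. We choose $\mu$ and the unit of measurement so that $Q(1/2)=0$ and $f(0)=1$. Put $q(u)=f\{Q(u)\}$ and $\bar u=\min(u,1-u)$. For $0<p\le1/4$, define

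$$
J(p)=\int_p^{1-p}\frac{q(u)^2}{\bar u^2}\,du,\qquad V(p)=\int_p^{1-p}Q(u)^2\,du,\qquad V_N=V(1/N).
$$

Let $L_N$ be the largest integer $L\in[1,N/4]$ with $\lambda_L^2J(L/N)\ge V_N$, and set $L_N=1$ if there is none. Our rate is

$$
R_N=\frac1{NV_N}\sum_{k\ge L_N}\lambda_k. \tag{2}
$$

The following heuristic explains (2). The error along the $k$-th eigenfunction of $\Sigma$ can be measured in two ways. Regressing the $k$-th score of $W$ on $\xi$ gives precision $NV_N/\lambda_k$. Regressing $\xi$ on that score gives precision $N\lambda_kJ$. The second is better for the first $L$ coordinates. However, fitting $L$ coefficients uses up about $L$ of the most extreme observations, so $J$ must be trimmed at level $L/N$.

### 2.2 Estimation

We observe independent copies $X_1,\dots,X_N$ of $X$ and split them into three groups of size $n=\lfloor N/3\rfloor$. Suppose $\phi$ is the $j$-th eigenfunction of $K$.

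**Step 1.** Let $\hat\phi^{K}$ be the $j$-th eigenfunction of the sample Kendall operator $\hat K$, the average of $(X_i-X_l)\otimes(X_i-X_l)/\|X_i-X_l\|^2$ over pairs in the first group.

**Step 2.** In the second group, put $y_i=\langle X_i,\hat\phi^K\rangle$. Let $\tilde\phi$ be $\sum_i(y_i-\bar y)X_i$, scaled to unit norm.

**Step 3.** For $v\in L^2(\mathcal T)$, let $Y_{(1)}(v)\le\dots\le Y_{(n)}(v)$ be the ordered projections $\langle X_i,v\rangle$ in the third group. Let $\mathcal M=\{1,2,4,\dots\}\cap[1,n/2)$, and take weights $w_m\ge0$ with $\sum_{m\in\mathcal M}w_m^2=1$. Define

$$
\mathcal D(v)=\sum_{m\in\mathcal M}\frac{w_m}{\sqrt{nm}}\sum_{i=1}^m\{Y_{(n+1-i)}(v)-Y_{(i)}(v)\}.
$$

Let $\hat\sigma^2$ be the empirical variance of $\langle X_i,\tilde\phi\rangle$ in this group. The estimator is

$$
\hat v=\arg\min_v\big\{\mathcal D(v)+4\hat\sigma\|v-\tilde\phi\|^2\big\},\qquad \hat\phi=\hat v/\|\hat v\|. \tag{3}
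$$

The function $\mathcal D$ is a rank dispersion in the sense of Jaeckel (1972). Pham (2000) used order-statistic contrasts for source separation, and Wang and Gao (2026) expressed the two-point rate for location through dyadic quantiles. The minimizer in (3) lies in the span of $\tilde\phi$ and the curves, and is found by solving a convex quadratic program of polynomial size. With equal weights there is nothing to tune. In particular, no number of components is selected.

### 2.3 Theoretical results

We use the loss $d(\hat\phi,\phi)=\min_\pm\|\hat\phi\pm\phi\|$. Fix $\nu\in(0,1]$ and $A\ge1$.

- **(C1)** The function $q^\nu$ is concave on $(0,1)$.
- **(C2)** $E|\langle W,u\rangle|\ge A^{-1}\|\Sigma^{1/2}u\|$ for all $u$.
- **(C3)** The eigenvalue of $K$ belonging to $\phi$ is the $j$-th largest, and its distance from the rest of the spectrum is at least $1/A$.
- **(C4)** $\sum_k\lambda_k\le A$. For all $L$, $\sum_{k>L}\lambda_k\le AL\lambda_L$ and $\lambda_{2L}\ge\lambda_L/A$.

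Differentiation shows that (C1) says $f$ is $s$-concave with $s=\nu-1$ (Borell, 1975). That is, $f^s$ is convex, or $\log f$ is concave if $s=0$. This covers all log-concave densities and all Student, skew-$t$ and Pareto densities. Condition (C2) holds if the projections of $W$ have bounded kurtosis. Condition (C4) holds if $\lambda_k\asymp k^{-2a}$ with $a>1/2$.

**Theorem 1.** *Assume (1) and (C1)–(C4), and let $\delta>0$. There are $C$ and $N_0$, depending only on $\delta,\nu,A$, such that the following hold for $N\ge N_0$.*

*(i) With equal weights, with probability at least $1-\delta$,*

$$
d(\hat\phi,\phi)^2\le C\min\Big\{R_N\log N,\ \frac1{NV_N}\Big\}.
$$

*(ii) There are weights, depending only on $f,(\lambda_k),N,\delta,\nu,A$, for which $d(\hat\phi,\phi)^2\le CR_N$ with probability at least $1-\delta$.*

For the lower bound, we require the other scores to be smooth.

- **(C5)** $W=\sum_k\lambda_k^{1/2}Z_k\phi_k$ with orthonormal $\phi_k$ and independent standardized $Z_k$. Moreover $E|Z_k|^3\le A$, and $Z_k$ has a positive $C^2$ density $g_k$ with $|(\log g_k)''|\le A$.

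Gaussian and logistic scores satisfy (C5). So do Student and skew-$t$ scores with more than three degrees of freedom. For an orthogonal operator $O$, let $P_O$ denote the law of $N$ independent copies of $\mu+O(\xi\phi+W)$.

**Theorem 2.** *Assume (1), (C1), (C4) and (C5). There are $c>0$ and $N_0$, depending only on $\nu,A$, such that for $N\ge N_0$,*

$$
\inf_{\check\phi}\ \sup_O\ P_O\big\{d(\check\phi,O\phi)^2\ge cR_N\big\}\ge\frac17 .
$$

*The infimum is over all estimators, including those that know $\mu$, $\phi$ and the laws of $\xi$ and $W$.*

**Remark 1.** Conditions (C1)–(C4) are invariant under $O$. Hence, for every law satisfying (C1)–(C5), $R_N$ is the exact minimax rate over its rotations. Allowing an unknown remainder with dependent scores does not change this rate. Not knowing $f$ or the spectrum costs at most a factor $\log N$ in squared error.

**Remark 2.** The Fisher information of $f$ equals $\int q'^2$ if $q$ vanishes at both endpoints, and is infinite otherwise. By Hardy's inequality and (4) below, it is finite exactly when $J(0+)<\infty$. It follows from (2) that $NR_N\to0$ if and only if $\xi$ has infinite variance or infinite Fisher information. In the remaining case, Kendall FPCA is rate-optimal, and Theorem 1(i) has no logarithmic loss.

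## 3 Examples

Suppose that $\lambda_k\asymp k^{-2a}$, $J(p)\asymp p^{-r}$ and $V(p)\asymp p^{-t}$. Here $r\in[0,1]$ measures the sharpness of an edge of $f$, and $t\ge0$ measures the weight of its tails. Solving $L^{-4a}(N/L)^r\asymp N^t$ gives $L_N\asymp N^{(r-t)_+/(4a+r)}$. Therefore

$$
R_N\asymp N^{-\kappa},\qquad \kappa=1+t+\frac{(2a-1)(r-t)_+}{4a+r}.
$$

A density behaving like $x^{\beta-1}$ at an endpoint, with $1\le\beta<2$, has $r=2/\beta-1$. A tail index $\alpha<2$ gives $t=2/\alpha-1$.

| Distribution of $\xi$ | Exponent $\kappa$ of the squared error |
|---|---|
| Gaussian, Laplace; Student or skew-$t$ with finite variance | $1$ |
| Exponential, uniform, half-normal; Pareto with $\alpha>2$ | $\dfrac{6a}{4a+1}$ |
| Gamma or Weibull with shape $1\le\beta<2$ | $1+\dfrac{(2a-1)(2-\beta)}{4a\beta+2-\beta}$ |
| Student or skew-$t$ with $\alpha<2$ degrees of freedom | $\dfrac2\alpha$ |
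| Pareto with $\alpha<2$ | $\dfrac2\alpha+\dfrac{2(2a-1)(1-1/\alpha)_+}{4a+1}$ |

An exponential score with a Brownian-type spectrum ($a=1$) has optimal error $N^{-3/5}$. However large $a$ is, its optimal error is of larger order than $N^{-3/4}$, although the location of an exponential density can be estimated at rate $N^{-1}$. So the finite-dimensional gain from an edge survives only in part. The gain from a heavy tail does not depend on the spectrum: a Cauchy score gives error $N^{-1}$ for every $a$.

## 4 Discussion

We have found the optimal rate for an eigenfunction with an independent non-Gaussian score, and a convex procedure that attains it. Kendall's $\tau$ function supplies a starting point that needs no moments. The improvement comes from the extreme scores and from the edges of their distribution.

Several questions remain. As in the theory of Zhong et al. (2021), the curves are fully observed here. Measurement error blurs an edge, so the rates will change under discrete noisy designs. We do not know whether the logarithm in Theorem 1(i) is necessary. If the remaining scores also have edges, Theorem 1 still applies but Theorem 2 does not, and faster rates may be possible. Finally, our results are theoretical, and we have not studied finite-sample performance numerically.

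## Appendix A. Proofs

Constants $c,C>0$, and those implicit in $O_p$, depend only on $\nu,A$ unless a subscript indicates more. We take $N$ large throughout.

**Proof of Lemma 1.** Write $X-\tilde X=D\phi+D_W$. Then

$$
K\phi=E\frac{D^2}{D^2+\|D_W\|^2}\,\phi+E\frac{D\,D_W}{D^2+\|D_W\|^2}.
$$

The last term vanishes because $D$ is symmetric and independent of $D_W$. When $E\xi^2<\infty$, the covariance of $X$ is $\operatorname{var}(\xi)\,\phi\otimes\phi+\Sigma$, and $\Sigma\phi=0$. ∎

**Lemma 2.** *Assume (C1), and let $0<p\le p'\le1/4$.*

*(a) $c\le J(p)\le C/p$, $\ q(p)^2+q(1-p)^2\le CpJ(p)$, and $J(p)\le C(p'/p)J(p')$.*

*(b) $V(p)\ge c$, $\ p\{Q(p)^2+Q(1-p)^2\}\le CV(p)$, and $V(p/2)\le CV(p)$.*

*(c) If $S=\sum_{i=1}^n(\xi_i-\bar\xi)^2$, then $S/(NV_N)$ and its reciprocal are $O_p(1)$.*

**Proof.** Concavity of $q^\nu\ge0$ gives

$$
q(u)^\nu\ge q(u_0)^\nu\min\Big\{\frac u{u_0},\frac{1-u}{1-u_0}\Big\},\qquad |q'(u)|\le\frac{q(u)}{\nu\bar u}. \tag{4}
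$$

Thus $q$ changes by a bounded factor when $\log\{u/(1-u)\}$ changes by a bounded amount. Also,

$$
q(u)\le Cq(p),\quad q(1-u)\le Cq(1-p)\qquad(u\le p\le1/2). \tag{5}
$$

Since $q(1/2)=1$, we obtain $c\le J(p)\le C/p$ and $V(p)\ge c$. Integrating over $[p,2p]$ and its mirror image gives the second claim in (a). By (5), $J(p)-J(p')\le C\{q(p')^2+q(1-p')^2\}/p$, which gives the third.

For $u\le3/8$, the identity $Q'=1/q$ yields

$$
Q(u)-Q(u/2)\le Cu/q(u)\le C\{Q(4u/3)-Q(u)\}\le C|Q(u)|.
$$

So $|Q(u/2)|\le C|Q(u)|$, and likewise in the upper tail. Integrating over $[p,3p/2]$, $[p/2,p]$ and their mirror images proves (b).

For (c), write $\xi_i=Q(U_i)$ with $U_i$ uniform, and fix a large $M$. With probability at least $1-2/M$, all $\bar U_i\ge1/(Mn)$. Markov's inequality and (b) then give $\sum\xi_i^2=O_p(NV_N)$.

Next take $p=M/n$. The sum $\sum\xi_i^21\{\bar U_i\ge p\}$ has mean $nV(p)\ge c_MNV_N$, and by (b) its variance is at most $C\{nV(p)\}^2/M$. Chebyshev's inequality gives the reverse bound for $\sum\xi_i^2$.

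Finally, with probability tending to one, at least $n/4$ of the $\xi_i$ lie on each side of zero. Then $n\bar\xi^2\le4S$, so $S\le\sum\xi_i^2\le5S$. ∎

Since $\lambda_L\le A/L$, Lemma 2 implies $L_N\le CN^{1/3}$. By (C4),

$$
R_N\asymp L_N\lambda_{L_N}/(NV_N).
$$

### Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto $\phi^\perp$. Since $\mathcal D$ is even, reversing the sign of $\hat\phi^K$ only reverses that of $\hat\phi$. We may therefore assume $c_0=\langle\hat\phi^K,\phi\rangle\ge0$.

**The first two steps.** The kernel of the U-statistic $\hat K$ has Hilbert–Schmidt norm at most one, so $E\|\hat K-K\|_{\rm HS}^2\le1/\lfloor n/2\rfloor$. The error of an eigenfunction is at most $2\sqrt2\|\hat K-K\|$ divided by its eigengap (Bosq, 2000, Lemma 4.3). Hence $\|\hat\phi^K-\phi\|=O_p(N^{-1/2})$.

In the second group, put $\eta_i=\langle W_i,\hat\phi^K\rangle$. Then $\sum\eta_i^2=O_p(1)$, and

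$$
\sum_i(y_i-\bar y)X_i=\{c_0S+O_p(S^{1/2})\}\phi+c_0\sum_i(\xi_i-\bar\xi)W_i+\sum_i(\eta_i-\bar\eta)W_i .
$$

Let $M$ be any nonrandom bounded operator, and put $\tau^2=E\|MW\|^2$. After applying $M$, the first sum on the right has norm $O_p(\tau S^{1/2})$, by conditioning on the $\xi_i$. The second has norm $O_p(\tau N^{1/2})$, by Cauchy–Schwarz. Lemma 2(c) gives

$$
\|M\Pi\tilde\phi\|=O_p\{\tau(NV_N)^{-1/2}\},\qquad\langle\tilde\phi,\phi\rangle=1+o_p(1). \tag{6}
$$

From now on, indices refer to the third group. Let $\hat\sigma_\xi^2=S/n$ for that group. By (6) and Lemma 2(c), $\hat\sigma/\hat\sigma_\xi\to1$ in probability, and $\hat\sigma^2/V_N$ and its reciprocal are $O_p(1)$.

**A basic inequality.** Define

$$
a_i=\sum_m w_m\sqrt{n/m}\,\big(1\{i>n-m\}-1\{i\le m\}\big).
$$

These numbers are nondecreasing, sum to zero, and satisfy

$$
\frac1n\sum_ia_i^2=2\sum_{m,m'}w_mw_{m'}\sqrt{\frac{m\wedge m'}{m\vee m'}}\le2\,\frac{\sqrt2+1}{\sqrt2-1}<12 .
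$$

Moreover, $\mathcal D(v)=\max_\pi n^{-1}\sum_ia_{\pi(i)}\langle X_i,v\rangle$, the maximum being over permutations. Thus $\mathcal D$ is convex and positively homogeneous, and each subgradient $g$ satisfies $|\langle g,\phi\rangle|\le4\hat\sigma_\xi$.

By (3), $\hat g=8\hat\sigma(\tilde\phi-\hat v)$ is a subgradient at $\hat v$. So $\alpha=\langle\hat v,\phi\rangle\ge1/4$ with probability tending to one. On this event, write $\hat v=\alpha(\phi+\hat\theta)$ with $\hat\theta\perp\phi$. Then $\|\hat\phi-\phi\|\le\|\hat\theta\|$, and by homogeneity $\hat g$ is a subgradient at $\phi+\hat\theta$.

Let $r_i$ be the rank of $\xi_i$, and put $g_0=n^{-1}\sum a_{r_i}W_i$. For $\theta\perp\phi$, define

$$
B(\theta)=\mathcal D(\phi+\theta)-\mathcal D(\phi)-\langle g_0,\theta\rangle .
$$

This function is convex, nonnegative and zero at the origin. The subgradient inequality gives $\mathcal D(\phi+\hat\theta)-\mathcal D(\phi)\le\langle\hat g,\hat\theta\rangle$. Hence

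$$
\Phi(\hat\theta):=B(\hat\theta)+2\hat\sigma\|\hat\theta\|^2\le\langle z,\hat\theta\rangle,\qquad z=8\hat\sigma\Pi\tilde\phi-g_0. \tag{7}
$$

The ranks are independent of the $W_i$, so $E\|Mg_0\|^2\le12\tau^2/n$. Together with (6), this gives

$$
\|Mz\|=O_p(\tau N^{-1/2}). \tag{8}
$$

Taking $M$ to be the identity, we obtain, for any weights,

$$
\|\hat\theta\|^2=O_p\{\operatorname{tr}\Sigma/(NV_N)\}.
$$

This proves the second bound in (i). It also proves the whole theorem when $L_N=1$. We may therefore assume that $L=L_N$ satisfies $\lambda_L^2J(L/N)\ge V_N$.

**Choice of levels.** Let $\gamma=|\mathcal M|\le\log_2n$ in case (i), and $\gamma=1$ in case (ii). Let $\Lambda\ge8$ be a large constant, to be chosen depending only on $\delta,\nu,A$. Put $L'=\lceil\Lambda\gamma L\rceil$, so that $L'\le n/8$ for large $N$. Sums over $m$ below run over $m\in\mathcal M$ with $m\ge L'$.

For each $m$, let $m^*\in\{m,n-m\}$ maximize $q(m^*/n)$, and put

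$$
q_m=q(m^*/n),\qquad J_m=nq_m^2/m,\qquad J'=\sum_mJ_m,\qquad\omega=\{L'/(nJ')\}^{1/2}.
$$

By (4) and Lemma 2(a), $J'\ge cJ(L'/n)\ge c(L/L')J(L/N)$. Therefore

$$
\omega\le C_0\Lambda\gamma\lambda_L\{L/(nV_N)\}^{1/2} \tag{9}
$$

for a constant $C_0\ge1$. In case (ii), choose $w_m=(J_m/J')^{1/2}$ for $m\ge L'$, and $w_m=0$ otherwise. In both cases,

$$
\sum_mw_mJ_m^{1/2}\ge(J'/\gamma)^{1/2}.
$$

Let $k_m=\lfloor nq_m\omega/2\rfloor$. Since $J_m\le J'$, we have $k_m\le(mL')^{1/2}/2\le m/2$. Define

$$
T_0=\sum_mw_m\sqrt{n/m},\qquad T=\sum_mw_m\sqrt{n/m}\;k_m .
$$

Cauchy–Schwarz and the preceding lower bound give

$$
T_0\le2\sqrt{n/L'},\qquad T\ge\tfrac12\sqrt{nL'/\gamma}-T_0\ge\tfrac14\sqrt{\Lambda nL}. \tag{10}
$$

Finally, set

$$
\rho=\gamma\lambda_L,\qquad b=C_0\Lambda^2\rho\{L/(nV_N)\}^{1/2},\qquad\|\theta\|_\rho^2=\|\Sigma^{1/2}\theta\|^2+\rho\|\theta\|^2 .
$$

By (9), $b\ge\Lambda\omega$. For $M=(\Sigma+\rho)^{-1/2}$, condition (C4) gives

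$$
\tau^2=\sum_k\frac{\lambda_k}{\lambda_k+\rho}\le(1+A)L. \tag{11}
$$

**A uniform lower bound for $B$.** Let $W_{[i]}$ and $Y_{[i]}$ be the values of $W$ and $\langle X,\phi+\theta\rangle$ for the curve whose score has rank $i$. Write $Y_{(i)}=Y_{(i)}(\phi+\theta)$.

The function $B$ is a sum of nonnegative terms, one for each level and each tail. Keeping one tail per level gives

$$
nB(\theta)\ge\sum_mw_m\sqrt{n/m}\;\Big\{\sum_{i\le m^*}Y_{[i]}-\sum_{i\le m^*}Y_{(i)}\Big\}.
$$

The sum $\sum_{i\le m^*}Y_{(i)}$ is the smallest sum over any $m^*$ curves. Start from the ranks $1,\dots,m^*$. For each $k\le k_m$, exchange rank $m^*+1-k$ for rank $m^*+k$ if this lowers the sum. It follows that the expression in braces is at least

$$
\sum_{k=1}^{k_m}\langle D_{mk},\theta\rangle_+-k_ms_m,
$$

where

$$
D_{mk}=W_{[m^*+1-k]}-W_{[m^*+k]},\qquad s_m=\xi_{(m^*+k_m)}-\xi_{(m^*+1-k_m)}.
$$

Levels with $k_m=0$ are omitted.

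For fixed $m$, the $D_{mk}$ are independent copies of $W-\tilde W$. By symmetry, Jensen's inequality and (C2),

$$
E\langle D_{mk},\theta\rangle_+\ge\|\Sigma^{1/2}\theta\|/(2A).
$$

Symmetrization and contraction for the 1-Lipschitz map $x\mapsto x_+$ (Ledoux and Talagrand, 1991) give

$$
E\sup_{\|\theta\|_\rho\le b}\Big|\sum_{k\le k_m}\big\{\langle D_{mk},\theta\rangle_+-E\langle D_{mk},\theta\rangle_+\big\}\Big|\le4b\,E\Big\|\sum_{k\le k_m}MD_{mk}\Big\|\le6b\tau\sqrt{k_m}.
$$

To control $s_m$, put $U_i=F(\xi_i)$. Let $\Omega$ be the event that $U_{(i)}\ge\delta i/n$ and $1-U_{(n+1-i)}\ge\delta i/n$ for all $i$. Each of these two conditions has probability $1-\delta$ (Daniels, 1945).

On $\Omega$, the inequality $k_m\le m/2$ and (4) show that $q\ge(\delta/2)^{1/\nu}q_m$ between $U_{(m^*+1-k_m)}$ and $U_{(m^*+k_m)}$. This interval has expected length at most $2k_m/n\le q_m\omega$. Hence $E(s_m1_\Omega)\le C_\delta\,\omega$.

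Summing over the levels, we obtain a random variable $\mathcal E\ge0$ such that

$$
nB(\theta)\ge\frac{T}{2A}\|\Sigma^{1/2}\theta\|-\mathcal E\qquad\text{for all }\theta\perp\phi\text{ with }\|\theta\|_\rho\le b .
$$

By Cauchy–Schwarz, (10), (11) and $b\ge\Lambda\omega$,

$$
E(\mathcal E1_\Omega)\le C_\delta\,\omega T+6b\tau\sqrt{T_0T}\le bT\big(C_\delta\Lambda^{-1}+C\Lambda^{-1/2}\big).
$$

For large $\Lambda$, therefore, $\mathcal E\le bT/(8A)$ with probability at least $1-3\delta$.

**Conclusion.** By (8), (11) and the bounds on $\hat\sigma$, with probability at least $1-\delta$ we have (7) and

$$
\|Mz\|\le C_\delta\sqrt{L/n},\qquad\hat\sigma\ge c_\delta\sqrt{V_N}.
$$

These constants do not depend on $\Lambda$.

Let $\theta\perp\phi$ satisfy $\|\theta\|_\rho=b$. If $\|\Sigma^{1/2}\theta\|\ge b/2$, then

$$
\Phi(\theta)\ge B(\theta)\ge\frac{bT}{8An}\ge\frac{b\sqrt{\Lambda L/n}}{32A}.
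$$

Otherwise $\rho\|\theta\|^2\ge3b^2/4$, and

$$
\Phi(\theta)\ge2\hat\sigma\|\theta\|^2\ge c_\delta\Lambda^2b\sqrt{L/n}.
$$

For large $\Lambda$, both bounds exceed $b\|Mz\|$. Since $\Phi$ is convex and $\Phi(0)=0$, we get $\Phi(\theta)>\|Mz\|\,\|\theta\|_\rho\ge\langle z,\theta\rangle$ whenever $\|\theta\|_\rho\ge b$. Now (7) forces $\|\hat\theta\|_\rho<b$. Thus, with probability at least $1-4\delta$,

$$
\|\hat\theta\|^2\le b^2/\rho\le C_\delta\,\gamma\,\frac{L\lambda_L}{NV_N}\le C_\delta\,\gamma R_N .
$$

Replacing $\delta$ by $\delta/4$ completes the proof. ∎

### Proof of Theorem 2

We bound the mutual information over a hypercube by comparison with a fixed reference law, as in Yang and Barron (1999). Write $\mathsf h$ for differential entropy.

**Lemma 3.** *Let $\xi$ have a compactly supported density with finite Fisher information $I$. Let $\eta$ be independent of $\xi$, with $E|\eta|^3\le C_1b^3$. Then*

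$$
\mathsf h(\xi+\eta)-\mathsf h(\xi)\le C_2\log(1+b^2I),
$$

*where $C_2$ depends only on $C_1$.*

**Proof.** Let $G$ be standard normal and $G'$ Student with three degrees of freedom, both independent of everything else. De Bruijn's identity and Stam's inequality (Stam, 1959) give

$$
\frac{d}{dt}\mathsf h(\xi+\sqrt t\,G)\le\frac1{2(t+1/I)}.
$$

Hence $\mathsf h(\xi+bG)-\mathsf h(\xi)\le\frac12\log(1+b^2I)$.

Let $P_x$ be the law of $\xi+bG+x$, and $P_*$ that of $\xi+bG'$. Adding independent noise increases entropy, and mutual information is at most the average divergence from any fixed law. So

$$
\mathsf h(\xi+\eta)-\mathsf h(\xi+bG)\le\mathsf h(\xi+bG+\eta)-\mathsf h(\xi+bG)\le E\,\mathrm{KL}(P_\eta\|P_*).
$$

Comparing the normal and Student densities gives $dP_x/dP_*\le C(1+|x|/b)^4$.

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Two translates of $\xi$ at distance $y$ have $H^2\le Iy^2/4$. By convexity,

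$$
H^2(P_x,P_*)\le\min\{2,\ I(x^2+4b^2)/4\}.
$$

We now use $\mathrm{KL}(P\|P')\le(2+\log\|dP/dP'\|_\infty)H^2(P,P')$ (Birgé and Massart, 1998). It gives

$$
E\,\mathrm{KL}(P_\eta\|P_*)\le C\min(1,b^2I)\,E(1+|\eta|/b)^3,
$$

and the lemma follows. ∎

**The hypercube.** Take $\mu=0$. Put $L=L_N$, $p=(L+1)/N$ and $\mathcal B=\{L+1,\dots,2L\}$. The definition of $L_N$ gives $\lambda_{L+1}^2J(p)<V_N$. For a small constant $\epsilon\in(0,1)$ and independent uniform signs $\zeta_k$, set

$$
t^2=\frac{\epsilon^2\lambda_{2L}}{NV_N},\qquad\theta=t\sum_{k\in\mathcal B}\zeta_k\phi_k,\qquad c_0=(1-Lt^2)^{1/2}.
$$

For large $N$, $c_0^2\ge1/2$. Also,

$$
b^2:=t^2\sum_{k\in\mathcal B}\lambda_k\le\frac{\epsilon^2p}{J(p)},\qquad|\theta|^2:=t^2\sum_{k\in\mathcal B}\lambda_k^{-1}\le\frac{\epsilon^2L}{NV_N}. \tag{12}
$$

Let $O_\zeta$ be the rotation in the plane of $\phi$ and $\theta$ that sends $\phi$ to $c_0\phi+\theta$. Write $W_{\mathcal B}$ for the block of coordinates of $W$ indexed by $\mathcal B$, and put $\eta=\langle W,\theta\rangle$. The coordinates of a rotated curve along $\phi$ and in this block are

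$$
Y=c_0\xi-\eta,\qquad W'=W_{\mathcal B}+\Big(\xi-\frac\eta{1+c_0}\Big)\theta .
$$

The other coordinates are independent of these and carry no information about $\zeta$. We have $E\eta^2=b^2$, and Rosenthal's inequality gives $E|\eta|^3\le Cb^3$.

**Side information.** Put $\chi(x)=\cos(\pi x/2)1\{|x|\le1\}$, and for $\ell\in\mathbb Z$ let

$$
\chi_\ell(u)=\chi\big(\log\{u/(1-u)\}-\ell\big).
$$

Then $\sum_\ell\chi_\ell^2=1$. Give each curve a random label $\ell$, with conditional probability $\chi_\ell\{F(\xi)\}^2$, and reveal the labels to the estimator. They are independent of $\zeta$ and $W$.

Given its label, $\xi$ has the compactly supported density $f\chi_\ell(F)^2/\pi_\ell$, where $\pi_\ell=\int\chi_\ell^2$. By (4), the Fisher information of this density satisfies

$$
I_\ell=\pi_\ell^{-1}\int_0^1(q'\chi_\ell+2q\chi_\ell')^2\le C\,\frac{q(u)^2}{\bar u^2}
$$

for every $u$ in the support of $\chi_\ell$.

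For $\bar u\le p$, (5), (12) and Lemma 2(a) give $b^2q(u)^2\le C\epsilon^2p^2$. Averaging over the label, we obtain

$$
E\log(1+b^2I_\ell)\le Cb^2J(p)+2\int_0^\infty\log\Big(1+\frac{C\epsilon^2p^2}{u^2}\Big)du\le C\epsilon p. \tag{13}
$$

**The information bound.** Fix a label $\ell$, and let $g$ be the density of $W_{\mathcal B}$. As reference law for $(Y,W')$, take the product of $g$ and the marginal law of $Y$, averaged over $\zeta$. A rotation preserves volume. Hence the divergence from this reference, averaged over $\zeta$, is

$$
\mathcal K_\ell=\mathsf h(Y)-\mathsf h(\xi)+E\{\log g(W_{\mathcal B})-\log g(W')\},
$$

where all terms are conditional on the label.

Since $\mathsf h(Y)\le\mathsf h(\xi-\eta/c_0)$, Lemma 3 bounds the entropy difference by $C\log(1+b^2I_\ell)$.

For the last term, expand $\log g$ about $W_{\mathcal B}$. Integration by parts gives $E\nabla\log g(W_{\mathcal B})=0$, and shows that $-E\{\nabla\log g(W_{\mathcal B})W_{\mathcal B}^\top\}$ is the identity matrix. The linear term therefore contributes $-\|\theta\|^2/(1+c_0)\le0$. Condition (C5) bounds the remainder. Thus

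$$
\mathcal K_\ell\le C\log(1+b^2I_\ell)+\tfrac A2|\theta|^2\{E(\xi^2\mid\ell)+b^2\}. \tag{14}
$$

With probability at least $7/8$, all $N$ labels satisfy $|\ell|\le\log N+5$. By Lemma 2(b),

$$
E\big[\xi^21\{|\ell|\le\log N+5\}\big]\le V(c/N)\le CV_N .
$$

Also $b^2\le CV_N$, by (12) and Lemma 2. Combining (12)–(14) with Markov's inequality shows that

$$
\sum_{i=1}^N\mathcal K_{\ell_i}\le C\epsilon L
$$

with probability at least $3/4$ over the labels. For such labels, the conditional mutual information between $\zeta$ and the sample is at most $C\epsilon L$.

**Conclusion.** The signs are independent, so their individual mutual informations $i_k$ with the sample sum to at most $C\epsilon L$. By Pinsker's inequality, any guess of $\zeta_k$ is wrong with probability at least $1/2-\sqrt{i_k/2}$.

For small $\epsilon$, the expected fraction of wrong signs is therefore at least $1/3$ given such labels, and at least $1/4$ overall. So at least $L/8$ signs are wrong with probability at least $1/7$.

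Given an estimator $\check\phi$, orient it so that $\langle\check\phi,\phi\rangle\ge0$, and guess $\zeta_k$ by the sign of $\langle\check\phi,\phi_k\rangle$. Each wrong sign contributes at least $t^2$ to $\|\check\phi-O_\zeta\phi\|^2$, while $\|\check\phi+O_\zeta\phi\|^2\ge c_0^2\ge1/2$. Consequently, for some $\zeta$, with probability at least $1/7$,

$$
d(\check\phi,O_\zeta\phi)^2\ge Lt^2/8\ge cR_N,
$$

where the last step uses (C4). ∎

## References

Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. *Ann. Statist.* 39.

Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z. and Calhoun, V. D. (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4.

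Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6.

Bosq, D. (2000). *Linear Processes in Function Spaces.* Springer.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* 34.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. A* 183.

Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. *J. Multivariate Anal.* 12.

Gervini, D. (2008). Robust functional estimation using the median and spherical principal components. *Biometrika* 95.

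Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* 34.

Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators.* Wiley.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* 43.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. COLT.*

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Pham, D.-T. (2000). Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Trans. Signal Process.* 48.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

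Shao, L. and Yao, F. (2023). Robust functional data analysis for discretely observed data. arXiv:2305.16236.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.

Wang, G., Liu, S., Han, F. and Di, C.-Z. (2023). Robust functional principal component analysis via a functional pairwise spatial sign operator. *Biometrics* 79.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhong, R., Liu, S., Li, H. and Zhang, J. (2021). Functional principal component analysis estimator for non-Gaussian data. arXiv:2102.01286.

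Zhong, R., Liu, S., Li, H. and Zhang, J. (2022). Robust functional principal component analysis for non-Gaussian longitudinal data. *J. Multivariate Anal.* 189.
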